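# Exact Reconstruction Risk under Differential Privacy: Multiple Hypothesis Testing Beyond Fano

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) limits how well two candidate records can be told apart, whereas a reconstruction adversary must choose among $M$ of them. Guo, Sablayrolles and Sanjabi connected the two problems by showing that $(\alpha,\epsilon)$-Rényi DP bounds Arimoto information by $\epsilon$, and then applying Fano's inequality. This paper strictly improves their information bound for every $M$, and shows that the size of the improvement has the optimal order. It then determines reconstruction risk exactly in three settings: Rényi DP with a uniform prior, Rényi DP or $f$-DP when only the baseline success rate is known, and $f$-DP with an arbitrary prior on $M$ values. In particular, under replace-one adjacency, the standard bound $1-f(\text{baseline})$ is never tight for Gaussian DP.

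## 1 Introduction

Choosing a privacy parameter requires knowing which attacks it rules out. For membership inference this is well understood, because DP is itself a statement about testing two hypotheses. Reconstruction is a test among many hypotheses, and DP constrains them only in pairs.

Guo et al. (2023) handle this by comparing each hypothesis with one reference distribution, and most later bounds do the same. That comparison forgets that the hypotheses must also be close to one another, in both directions. This paper uses those constraints and constructs mechanisms showing how far they can take us.

**Contributions.**

1. Under the hypotheses of Guo et al.'s main theorem, Theorem 1 gives a strictly smaller bound on Arimoto information. For $\alpha=1$ it reads $I(X;Y)\le\big(1-\frac{M-1}{M\log M}\big)\epsilon$, and the correction term is asymptotically exact (Section 4).
2. Theorem 2 is a two-sided Fano inequality that is attained for every Rényi DP curve. It yields the best possible reconstruction bound in terms of the baseline, and answers a tightness question of Kulynych et al. (2025) (Section 5.1).
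3. Theorem 3 describes all per-record success rates that $f$-DP permits by a single inequality. This gives the exact worst-case advantage for every $f$ and every prior (Section 5.2).

## 2 Background and Motivation

**Differential privacy.** Datasets are adjacent if one record is *replaced*. This is the relation used in the proof of Guo et al.'s theorem. A mechanism is $(\alpha,\epsilon)$-RDP if $D_\alpha(P\|Q)\le\epsilon$ for its output laws $P,Q$ on adjacent datasets (Mironov, 2017). Throughout, $1\le\alpha<\infty$ and logarithms are natural. An *RDP curve* is any collection of such constraints.

Write $d_\alpha(a\|b)$ for the Rényi divergence between Bernoulli laws, and set
$$\eta_\alpha(t)=\frac{e^{(\alpha-1)t}-1}{\alpha-1},\qquad \eta_1(t)=t.$$
The Hellinger divergence $\eta_\alpha(D_\alpha(P\|Q))$ is jointly convex and satisfies data processing (Sason and Verdú, 2016).

**Trade-off functions.** Let $f:[0,1]\to[0,1]$ be convex, continuous and nonincreasing, with $f(x)\le1-x$. A mechanism is $f$-DP if every test between adjacent datasets with type I error $x$ has type II error at least $f(x)$. Without loss of generality $f$ is symmetric, meaning $y\ge f(x)\iff x\ge f(y)$ (Dong et al., 2022). Put
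$$g(s)=f(1-s),\qquad R=\{(a,b)\in[0,1]^2: b\ge g(a),\ a\ge g(b)\}.$$
The following facts are immediate.

- $g$ is convex and nondecreasing, $g(s)\le s$, and $g(\theta s)\le\theta g(s)$ for $\theta\in[0,1]$.
- $R$ is convex and invariant under $(a,b)\mapsto(b,a)$ and $(a,b)\mapsto(1-a,1-b)$. It contains $(a,b)$ whenever $g(a)\le b\le a$.
- A mechanism is $f$-DP if and only if $(P(E),Q(E))\in R$ for all adjacent output laws and all events $E$.

Gaussian DP with parameter $\mu>0$ ($\mu$-GDP) corresponds to $g(s)=\Phi(\Phi^{-1}(s)-\mu)$.

**Semantic privacy.** Balle et al. (2022) bounded reconstruction success $\gamma$ using RDP and a baseline success rate $\kappa$. Hayes et al. (2023), Kaissis et al. (2023) and Kulynych et al. (2025) sharpened this to
$$\gamma\le1-f(\kappa).\tag{1}$$
Kulynych and Asoodeh (2026) recover the same bound. Kulynych et al. conjectured that (1) is tight in nontrivial settings and asked which settings these are. They also gave a sharper bound for binary attributes.

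For a uniform prior on $M$ values, Mahloujifar et al. (2024) proved
$$\gamma\le 1-f\Big(\frac{1-\gamma}{M-1}\Big),\tag{2}$$
an $f$-DP counterpart of the inequality of Birgé (2005). For general priors, Chatzikokolakis et al. (2023) bound the advantage by the largest pairwise total variation distance.

The worst-case mechanism problem also appears as a privacy–distortion trade-off. Kalantari et al. (2018) solve it for pure DP, and Zhong and Bu (2022) treat a pointwise form of approximate DP. For RDP, Zhong and Bu's upper and lower bounds do not meet, even for a uniform prior.

## 3 Formalizing Data Reconstruction

**Data reconstruction game.** In the game of Guo et al., an index $X\in\{1,\dots,M\}$, $M\ge2$, is drawn from a prior $\mathbf p$. The learner releases $Y=\mathcal M(\mathcal D\cup\{\mathbf z_X\})$. An adversary who knows $\mathcal D$ and the candidate records outputs a guess $\hat X$.

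Let $P_i$ be the law of $Y$ given $X=i$. Every pair $P_i,P_j$ satisfies the privacy constraint. Conversely, any family with this property arises from a private learner that reads only the target record.

**Success metric.** With $\gamma=\mathbb P(\hat X=X)$ and $p^*=\max_ip_i$, the advantage is $(\gamma-p^*)/(1-p^*)$. It therefore suffices to bound $\gamma$.

**Inexact reconstruction.** In the more general game of Balle et al., $X$ has an arbitrary prior $\pi$, and a guess is judged by a loss threshold. Identify each guess with the set $S$ of records for which it would count as correct. Then $\gamma=\mathbb P(X\in S)$, and the game has *baseline at most* $\kappa$ if $\pi(S)\le\kappa$ for every available guess. Exact reconstruction is the case of singletons, with $\kappa=p^*$.

## 4 A Sharper Information Bound

Identify distributions with their densities. For a probability vector $w$, let
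$$J(w)=\frac{\alpha}{\alpha-1}\log\int\Big(\sum_iw_iP_i^\alpha\Big)^{1/\alpha}\qquad(\alpha>1).$$
For $\alpha=1$, let $J(w)$ be the mutual information under prior $w$. The Arimoto information is $I_\alpha(X;Y)=J(w)$ with $w_i\propto p_i^\alpha$. Guo et al.'s Theorem 1 states that $(\alpha,\epsilon)$-RDP implies $I_\alpha(X;Y)\le\epsilon$.

Define
$$u(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha-1},\qquad v(x)=x\,u(1/x),$$
with $u(x)=x\log x-x+1$ when $\alpha=1$.

**Theorem 1.** *Let $0<\epsilon<\infty$, $B=\big(1+(M-1)e^{(\alpha-1)\epsilon}\big)^{1/\alpha}$ and $r=v(B)/u(B)>0$.*

*(a) For every $(\alpha,\epsilon)$-RDP mechanism and every prior on $M$ values,*
$$\eta_\alpha\big(I_\alpha(X;Y)\big)\le\frac{1-1/M}{1+r}\,\eta_\alpha(\epsilon).$$
*For $\alpha=1$ this is $I(X;Y)\le\big(1-\frac{M-1}{M\log M}\big)\epsilon$.*

*(b) Let $I^*_M$ be the supremum of $I_\alpha(X;Y)$ over these mechanisms and priors. For fixed $\alpha,\epsilon$ and $M\to\infty$,*
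$$\epsilon-I_M^*=\begin{cases}(1+o(1))\,\epsilon/\log M,&\alpha=1,\\ \Theta\big(M^{-(1-1/\alpha)}\big),&\alpha>1.\end{cases}$$
*The bound in (a) achieves these rates.*

All proofs are in Appendix B.

**Example.** For $\alpha=1$, the bound $\epsilon$ drops to about $0.279\epsilon$ when $M=2$, and to about $0.609\epsilon$ when $M=10$.

**Relation to prior work.** The proof uses Sibson's (1969) identity, the classical optimality condition for channel capacity, and the functional domination method of Sason and Verdú (2016). The additional step is to apply them at the heaviest atom of a capacity-achieving prior, where the likelihood ratio is automatically bounded.

## 5 Exact Advantage Bounds for DP Mechanisms

### 5.1 A Two-Sided Fano Inequality

Let $c$ be the probability that two independent draws from the prior coincide, and assume $c<1$.

**Theorem 2.** *Consider a game with baseline at most $\kappa\in(0,1)$ and an adversary with success probability $\gamma\ge\kappa$. If the mechanism is $(\alpha,\epsilon)$-RDP, then*
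$$\eta_\alpha\big(d_\alpha(\gamma\|\kappa)+d_\alpha(\kappa\|\gamma)\big)\le(1-c)\,\eta_\alpha(\epsilon).\tag{3}$$
*If it is $f$-DP, then*
$$g\Big(\frac{\gamma(1-\kappa)}{1-c}\Big)\le\frac{\kappa(1-\gamma)}{1-c}.\tag{4}$$

*Conversely, let the prior be uniform on $M$ values, and let the guesses be the sets of size $L$, where $1\le L<M$. Thus $c=1/M$ and $\kappa=L/M$. For each $\gamma\in[\kappa,1]$ there is a single mechanism that permits success $\gamma$, is $(\alpha,\epsilon)$-RDP whenever (3) holds, and is $f$-DP whenever (4) holds.*

**Comparison with Fano.** For a uniform prior, Guo et al.'s bound is $d_\alpha(\gamma\|1/M)\le\epsilon$. Inequality (3) adds the reverse divergence and reduces the right side. The result is exact for every RDP curve, which also closes the single-record gap in Zhong and Bu's Theorem 7(5). The left side increases with $\gamma$, so binary search computes the bound. For $\alpha=1$ the exact condition is
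$$\frac{M\gamma-1}{M-1}\,\log\frac{(M-1)\gamma}{1-\gamma}\le\epsilon.$$

**Corollary 1.** *Fix $\kappa\in(0,1)$. Consider the supremum of the success probability over all private mechanisms and all games with baseline at most $\kappa$.*

*(a) For an RDP curve, it is the largest $\gamma\in[\kappa,1]$ with $d_\alpha(\gamma\|\kappa)+d_\alpha(\kappa\|\gamma)\le\epsilon$ for every $(\alpha,\epsilon)$ on the curve.*

*(b) For $f$-DP, it is*
$$\Gamma_f(\kappa)=\max\{\gamma\in[\kappa,1]:g(\gamma(1-\kappa))\le\kappa(1-\gamma)\}.$$

*(c) We have $\Gamma_f(\kappa)\le1-f(\kappa)$. Equality holds if and only if $f(\kappa)=0$ or $f$ has constant slope $-1$ on $[\kappa f(\kappa),\ \kappa+f(\kappa)-\kappa f(\kappa)]$.*

**When is (1) tight?** By (c), bound (1) is strictly suboptimal for GDP at every baseline. The same holds for $(\epsilon,\delta)$-DP with $\epsilon>0$ whenever (1) is below one.

The adjacency relation matters here. Under add/remove adjacency, (1) is attained for every $f$ and every rational $\kappa\in(0,1)$, as Appendix A.1 shows. The conjecture of Kulynych et al. therefore holds for that relation.

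**Relation to prior work.** The extremal mechanism is subset selection (Wang et al., 2016; Ye and Barg, 2018), which is randomized response when $L=1$. For $\alpha=1$, adding the two divergences parallels the sum of mutual and lautum information (Palomar and Verdú, 2008). A factor $1-c$ also appears in bounds on an additive reconstruction advantage by Guerra-Balboa et al. (2026, cited from memory).

### 5.2 Arbitrary Priors

Under a non-uniform prior, the worst mechanism may sacrifice accuracy on unlikely records to gain it on likely ones. The next theorem describes every such trade.

**Theorem 3.** *Let $f$ be any symmetric trade-off function, and let $1\ge s_1\ge\dots\ge s_M\ge0$. There exist an $f$-DP mechanism and an adversary with $\mathbb P(\hat X=i\mid X=i)\ge s_i$ for all $i$ if and only if*
$$s_1+\sum_{i=2}^Mf(1-s_i)\le1.\tag{5}$$
*Consequently, for any prior $p_1\ge\dots\ge p_M$, the largest success probability permitted by $f$-DP is exactly*
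$$V_f(\mathbf p)=\max\Big\{\sum_ip_is_i:\ 0\le s_i\le s_1\le1,\ \ s_1+\sum_{i\ge2}g(s_i)\le1\Big\}.\tag{6}$$

Necessity of (5) is the argument behind Birgé's inequality and (2). The substance is sufficiency. Condition (5) uses just one event for each of $M-1$ pairs, yet it guarantees a mechanism that satisfies $f$-DP for all events and all pairs. No bound depending only on $f$ and $\mathbf p$ can improve on (6).

**Computing the advantage bound.** For fixed $s_1$, the minimax theorem separates the remaining variables:
$$V_f(\mathbf p)=\max_{0\le s_1\le1}\ \inf_{\lambda\ge0}\Big\{p_1s_1+\lambda(1-s_1)+\sum_{i\ge2}\max_{0\le s\le s_1}\big(p_is-\lambda g(s)\big)\Big\}.$$
The problem in $\lambda$ is convex and the problem in $s_1$ is concave, so nested one-dimensional searches suffice. For $\mu$-GDP, the innermost maximizer is
$$\min\big\{s_1,\ \Phi\big(\mu/2+\mu^{-1}\log(p_i/\lambda)\big)\big\}.$$

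**Bound from RDP.** An RDP guarantee implies $f$-DP for an explicit $f$. With this $f$, (6) is at most Guo et al.'s Fano bound for every prior and every order (Appendix A.2).

## 6 Numerical Comparison

The table evaluates upper bounds on $\gamma$ to three decimals. In the RDP rows, (2) is applied with the trade-off function of Appendix A.2.

| Guarantee | Game | Guo et al. | Other earlier bounds | Exact worst case |
|---|---|---|---|---|
| $(1,1)$-RDP | uniform, $M=10$ | 0.689 | 0.554 by (2) | **0.506** |
| $(1,3)$-RDP | uniform, $M=100$ | 0.768 | 0.647 by (2) | **0.603** |
| $(2,1)$-RDP | uniform, $M=10$ | 0.493 | 0.395 by (2) | **0.384** |
| $1$-GDP | any game with $\kappa=1/2$ | – | 0.841 by (1) | **0.793** |
| $1$-GDP | $\mathbf p=(.367,.339,.294)$ | – | 0.745 by (1); 0.609 by total variation | **0.578** |

The last prior is the VKORC1 genotype distribution from Guo et al.'s attribute inference experiment.

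## 7 Conclusion

Using the pairwise constraints of DP sharpens the information bound of Guo et al. and gives exact worst-case reconstruction risks. A particular mechanism may leak less than this worst case.

Two questions remain. Theorem 1 identifies the order of $\epsilon-I_M^*$, but not its exact value for fixed $M$. For RDP with a specified non-uniform prior, the exact risk is the maximum of $\sum_ip_iW_{ii}$ over stochastic matrices whose rows satisfy the pairwise constraints. This paper bounds that convex program but does not solve it in closed form.

## Appendix A: Method Details

### A.1 Tightness of (1) under Add/Remove Adjacency

Write $\kappa=L/M$ and $\gamma=1-f(\kappa)$, so that $(\gamma,\kappa)\in R$. Take $\mathcal D=\emptyset$ and a uniform prior.

On the dataset $\{\mathbf z_i\}$, release a uniformly random $L$-set containing $i$ with probability $\gamma$, and one avoiding $i$ otherwise. On every other dataset, release a uniformly random $L$-set.

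Two singletons are not adjacent under add/remove. Hence any two adjacent output laws either coincide or, for some $i$, have the sufficient statistic $\mathbf 1\{i\in S\}$ with means $\gamma$ and $\kappa$. The mechanism is therefore $f$-DP. Guessing the released set has baseline $\kappa$ and success $\gamma$.

### A.2 Theorem 3 Dominates the Fano Analysis

By data processing, the event probabilities of an $(\alpha,\epsilon)$-RDP mechanism lie in
$$R=\{(a,b):d_\alpha(a\|b)\le\epsilon,\ d_\alpha(b\|a)\le\epsilon\}$$
(Balle et al., 2020). This set is closed and convex, contains the diagonal, and has both symmetries listed in Section 2. Thus $g(a)=\min\{b:(a,b)\in R\}$ defines a symmetric trade-off function $f(x)=g(1-x)$, and the mechanism is $f$-DP.

Let $s$ attain (6). Since $\sum_ig(s_i)\le1$, there is a distribution $Q$ on $\{0,\dots,M\}$ with $Q(i)=g(s_i)$ for $i\ge1$. Let $P_i$ put mass $s_i$ on $i$ and be proportional to $Q$ elsewhere. Then
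$$D_\alpha(P_i\|Q)=d_\alpha(s_i\|g(s_i))\le\epsilon.$$

For any $w$ we have $J(w)\le\max_iD_\alpha(P_i\|Q)$. This follows from Jensen's inequality when $\alpha>1$, and from (8) below when $\alpha=1$. So this channel has $I_\alpha(X;Y)\le\epsilon$ and permits success $V_f(\mathbf p)$. Every bound using only $\mathbf p$ and $I_\alpha(X;Y)\le\epsilon$, including that of Guo et al., is therefore at least $V_f(\mathbf p)$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1(a)

The $P_i$ are mutually absolutely continuous, because their pairwise divergences are finite. Take densities with respect to $\sum_iP_i$. By dominated convergence, $J$ is continuous on the simplex. Let $w$ maximize it, and put $C=J(w)\ge I_\alpha(X;Y)$.

Let $Q$ be the probability density proportional to $(\sum_iw_iP_i^\alpha)^{1/\alpha}$. Choose $j$ with $w_j\ge1/M$, and let $x=P_j/Q$. We first show that
$$\mathbb E_Q\,u(x)=\eta_\alpha(C),\qquad \eta_\alpha(C)+\mathbb E_Q\,v(x)\le(1-w_j)\eta_\alpha(\epsilon),\qquad 0<x\le B.\tag{7}$$
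Note that $\mathbb E_Qu(x)=\eta_\alpha(D_\alpha(P_j\|Q))$ and $\mathbb E_Qv(x)=\eta_\alpha(D_\alpha(Q\|P_j))\ge0$.

*Case $\alpha>1$.* Put $K=e^{(\alpha-1)C}\ge1$, so that $\sum_iw_iP_i^\alpha=KQ^\alpha$. When $w_i>0$,
$$\frac{\partial}{\partial w_i}\int\Big(\sum_lw_lP_l^\alpha\Big)^{1/\alpha}=\frac{K^{1/\alpha-1}}{\alpha}\int P_i^\alpha Q^{1-\alpha}.$$
Differentiation under the integral is valid because the derivative of the integrand is at most $w_i^{1/\alpha-1}P_i$.

At a maximizer, these derivatives agree on the support of $w$. The $w$-average of $\int P_i^\alpha Q^{1-\alpha}$ is $K$, so each of these integrals on the support equals $K$. This proves the first claim of (7).

Next, multiply $\sum_iw_iP_i^\alpha=KQ^\alpha$ by $P_j^{1-\alpha}$ and integrate. By RDP,
$$K\big(1+(\alpha-1)\mathbb E_Qv(x)\big)\le w_j+(1-w_j)e^{(\alpha-1)\epsilon}.$$
Subtracting one, dividing by $\alpha-1$ and using $K\ge1$ gives the second claim. The same display gives the third:
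$$x^\alpha\le K/w_j\le1+(1/w_j-1)e^{(\alpha-1)\epsilon}\le B^\alpha.$$

*Case $\alpha=1$.* For any prior $w'$ and any distribution $T$,
$$\sum_iw_i'D_1(P_i\|T)=J(w')+D_1\Big(\sum_iw_i'P_i\,\Big\|\,T\Big).\tag{8}$$
Take $T=Q$, and let $w'$ be near $w$ with the same support. The last term is at most $D_1(w'\|w)=O(\|w'-w\|^2)$. First-order optimality then forces $D_1(P_i\|Q)$ to be constant on the support, and this constant is $C$.

Taking $w'=w$ and $T=P_j$ in (8) gives $C+D_1(Q\|P_j)\le(1-w_j)\epsilon$. Finally, $x\le1/w_j\le M=B$. This proves (7).

*Comparing the two divergences.* Let $h=v-ru$. Then $h(1)=h'(1)=h(B)=0$ and
$$h''(y)=\alpha y^{\alpha-2}\big(y^{1-2\alpha}-r\big).$$
So $h''$ changes sign once, from positive to negative, at some $y_0$. Two applications of Rolle's theorem give $y_0\in(1,B)$. On $(0,y_0]$, the function $h$ is convex with minimum $h(1)=0$. On $[y_0,B]$, it is concave with nonnegative endpoint values. Hence $v\ge ru$ on $(0,B]$, and (7) yields
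$$(1+r)\,\eta_\alpha(C)\le(1-1/M)\,\eta_\alpha(\epsilon).$$
For $\alpha=1$ we have $1+r=\frac{(M-1)\log M}{M\log M-M+1}$, which gives the stated form. ∎

### B.2 Proof of Theorem 2

**Lemma 1.** *Suppose $P$ and $Q$ are proportional on each cell of a partition $A_1,A_2,A_3$, and $(P(A_k),Q(A_k))\in R$ for each $k$. Then $(P(E),Q(E))\in R$ for every event $E$.*

*Proof.* We can write $(P(E),Q(E))=\sum_k\theta_k(P(A_k),Q(A_k))$ with $\theta\in[0,1]^3$. This is a convex combination of the points given by unions of cells. Each union is empty, the whole space, a cell, or the complement of a cell, so its point lies in $R$. ∎

Define
$$\psi(a,b)=\frac{(a^\alpha-b^\alpha)(b^{1-\alpha}-a^{1-\alpha})}{\alpha-1},$$
with $\psi(a,b)=(a-b)\log(a/b)$ for $\alpha=1$, and $\psi(a,0)=\infty$ for $a>0$. This function is homogeneous of degree one. On $a\ge b$, it is nondecreasing in $a$ and nonincreasing in $b$.

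If two distributions differ only by exchanging the masses $a,b$ of two points, direct expansion gives $\eta_\alpha(D_\alpha)=\psi(a,b)$. Set
$$a=\gamma(1-\kappa),\qquad b=\kappa(1-\gamma),$$
so that $a-b=\gamma-\kappa\ge0$. Comparing $\mathrm{Ber}(\gamma)\otimes\mathrm{Ber}(\kappa)$ with $\mathrm{Ber}(\kappa)\otimes\mathrm{Ber}(\gamma)$ shows that the left side of (3) equals $\psi(a,b)$.

*Upper bounds.* Let $P_z$ now denote the law of the guess $S$ when the record is $z$. Post-processing preserves the privacy constraints. For $z\ne z'$, partition the guesses into
$$\{z\in S,\ z'\notin S\},\qquad\{z\notin S,\ z'\in S\},\qquad\text{the rest}.\tag{9}$$
Let $a_{zz'}$ and $b_{zz'}$ be the probabilities of the first two cells under $P_z$. Under $P_{z'}$, the same two cells have probabilities $b_{z'z}$ and $a_{z'z}$.

Let $X'$ be a draw from $\pi$ independent of $(X,S)$. Average over $(z,z')=(X,X')$ conditioned on $X\ne X'$. This pair is exchangeable, so the two averaged laws have the form
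$$(a',b',1-a'-b')\quad\text{and}\quad(b',a',1-a'-b').$$
Moreover,
$$(1-c)a'=\mathbb P(X\in S,X'\notin S)=\mathbb E\big[\mathbf 1_{X\in S}(1-\pi(S))\big]\ge a,$$
$$(1-c)b'=\mathbb P(X\notin S,X'\in S)=\mathbb E\big[\mathbf 1_{X\notin S}\,\pi(S)\big]\le b.$$

Under RDP, data processing and joint convexity give $\psi(a',b')\le\eta_\alpha(\epsilon)$. Monotonicity and homogeneity give $\psi(a,b)\le(1-c)\psi(a',b')$, which proves (3).

Under $f$-DP, convexity of $R$ gives $g(a')\le b'$. Since $g$ is nondecreasing, (4) follows.

*Attainment.* On input $i$, release a uniformly random $L$-set containing $i$ with probability $\gamma$, and one avoiding $i$ otherwise. The adversary guesses the released set.

The probability of a set under $P_i$ depends only on whether it contains $i$. Hence $P_i$ and $P_j$ are proportional on each cell of (9), and equal on the third. Under $P_i$, the first two cells have masses
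$$\gamma\frac{M-L}{M-1}=\frac a{1-c},\qquad(1-\gamma)\frac L{M-1}=\frac b{1-c},$$
and under $P_j$ these masses are exchanged. Therefore $\eta_\alpha(D_\alpha(P_i\|P_j))=\psi(a,b)/(1-c)$, so (3) implies RDP. By Lemma 1, (4) implies $f$-DP. ∎

### B.3 Proof of Theorem 1(b)

*Lower bounds on $\epsilon-I_M^*$.* For $\alpha=1$, part (a) gives the bound directly. For $\alpha>1$, part (a) and the mean value theorem give
$$e^{(\alpha-1)\epsilon}(\epsilon-I_M^*)\ge\eta_\alpha(\epsilon)-\eta_\alpha(I_M^*)\ge\frac r{1+r}\,\eta_\alpha(\epsilon).$$
Here $r\sim(\alpha-1)B^{1-\alpha}=\Theta(M^{-(1-1/\alpha)})$.

*Upper bounds.* Use the mechanism of Theorem 2 with $L=1$ and a uniform prior. By continuity, some $\gamma\in(1/M,1)$ gives equality in (3). The mechanism is then $(\alpha,\epsilon)$-RDP, and direct evaluation gives $I_\alpha(X;Y)=d_\alpha(\gamma\|1/M)$. Equality in (3) implies
$$\epsilon-I_\alpha(X;Y)=d_\alpha(1/M\|\gamma)+O(1/M)\le-\log(1-\gamma)+O(1/M).$$
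The last step bounds a Rényi divergence by the largest log-likelihood ratio.

It remains to bound $\gamma$ using $d_\alpha(\gamma\|1/M)\le\epsilon$. For $\alpha>1$ this gives $\gamma^\alpha M^{\alpha-1}\le e^{(\alpha-1)\epsilon}$, so $\gamma=O(M^{-(1-1/\alpha)})$. For $\alpha=1$ it gives $\gamma\log M\le\epsilon+H(\gamma)$, where $H$ is binary entropy. Thus $\gamma\to0$, and then $\gamma\le(\epsilon+o(1))/\log M$. ∎

### B.4 Proof of Corollary 1

*(a), (b).* Inequalities (3) and (4) imply their versions with $c=0$. For (4), this uses $g(\theta s)\le\theta g(s)$. So the claimed value $\gamma^*$ is an upper bound.

For the converse, take the games of Theorem 2 with $\kappa_M=\lfloor\kappa M\rfloor/M$ and $M\to\infty$. Guessing blindly achieves $\kappa_M\to\kappa$, which settles the case $\gamma^*=\kappa$. Otherwise fix $\gamma\in(\kappa,\gamma^*)$. For large $M$,
$$\kappa(1-\gamma^*)<\frac{\kappa_M(1-\gamma)}{1-1/M}\le\frac{\gamma(1-\kappa_M)}{1-1/M}<\gamma^*(1-\kappa).$$
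By monotonicity of $\psi$, inequality (3) then holds in this game at all orders on the curve simultaneously. Likewise, (4) holds by monotonicity of $g$. Theorem 2 shows that success $\gamma$ is attained.

*(c).* Let $\gamma=\Gamma_f(\kappa)$, with $a,b$ as in B.2. Both $(a,b)$ and $(1-b,1-a)$ lie in $R$. So does the segment between them, which consists of the points $(x+\gamma-\kappa,\,x)$ with $b\le x\le1-a$. Any $(y,x)\in R$ satisfies $y\le1-f(x)$, so
$$x+f(x)\le1-\gamma+\kappa\qquad\text{on }[b,1-a].$$
Taking $x=\kappa$ gives $\gamma\le1-f(\kappa)$.

Suppose equality holds and $f(\kappa)>0$. Then $[b,1-a]$ is the interval in the statement, and $\kappa$ lies in its interior. The convex function $x+f(x)$ attains its maximum over this interval at $\kappa$, so it is constant there.

Conversely, set $\gamma=1-f(\kappa)$. Under either condition in (c), substitution gives $g(a)=f(1-a)=b$. Hence this $\gamma$ is feasible. ∎

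### B.5 Proof of Theorem 3

*Necessity.* Let $W_{ij}=\mathbb P(\hat X=j\mid X=i)$. By $f$-DP, $W_{1i}\ge g(W_{ii})\ge g(s_i)$ for $i\ge2$. Summing the first row gives (5).

*Sufficiency.* Increase $s_1$ until (5) is an equality, and write $g_i=g(s_i)$. We construct a stochastic matrix $W$ with diagonal $s$ whose rows $W_i$ satisfy $f$-DP in pairs. On input $i$, the mechanism releases a sample from $W_i$, and the adversary guesses that sample.

Suppose first that $s_1=1$, so that $g_2=0$. Let $W_1$ be the point mass at $1$. For $i\ge2$, let $W_i$ put mass $s_i$ on $i$ and the rest on $1$. Any two rows have total variation distance at most $s_2$. Since $(s_2,0)\in R$, symmetry and convexity show that $R$ contains every $(a,b)\in[0,1]^2$ with $|a-b|\le s_2$. So this mechanism is $f$-DP.

Now suppose $s_1<1$. Then $g_1\ge g_2>0$. Put $G=\sum_ig_i=1-s_1+g_1$, which exceeds every $g_j$, and define
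$$t_j=\frac{1-s_j}{G-g_j},\qquad W_{jj}=s_j,\qquad W_{jk}=t_jg_k\quad(k\ne j).$$
Each row sums to one.

**Step 1: $t_j\ge1$.** This is equivalent to $s_j-g_j\le s_1-g_1$, so we may assume $j\ge2$. The points $(s_j,g_j)$ and $(1-g_j,1-s_j)$ lie in $R$, and in both the first coordinate exceeds the second by $s_j-g_j$. By the ordering and (5), we have $s_j\le s_1\le1-g_j$. The segment between the two points therefore contains $(s_1,\ s_1-s_j+g_j)$. This point lies in $R$, so $s_1-s_j+g_j\ge g_1$.

**Step 2: $t_jg_j\le s_j$.** This is equivalent to $g_j\le s_jG$. Convexity gives $g_j\le s_jg_1/s_1$. Also $g_1/s_1\le G$, because
$$s_1G-g_1=(1-s_1)(s_1-g_1)\ge0.$$

**Step 3: every pair of rows is private.** Fix $i\ne j$, labelled so that $t_i\le t_j$. The two rows are proportional outside $\{i,j\}$. By Lemma 1, it suffices to check three cells.

- *The cell $\{j\}$.* Steps 1 and 2 give $g(s_j)\le t_ig_j\le t_jg_j\le s_j$. Hence $(W_{ij},W_{jj})\in R$.

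- *The cell $\{i\}$.* We have just shown $W_{ij}\le W_{jj}$, and $t_i\le t_j$ gives $W_{ik}\le W_{jk}$ for $k\notin\{i,j\}$. Both rows sum to one, so $W_{ji}\le W_{ii}=s_i$. Also $W_{ji}=t_jg_i\ge g(s_i)$ by Step 1. Hence $(W_{ii},W_{ji})\in R$.

- *The remaining cell.* Its masses are $t_i\rho\le t_j\rho$, where $\rho=G-g_i-g_j$. The complement of $\{i\}$ has masses $t_i(\rho+g_j)$ and $t_j\rho+s_j$, and this pair lies in $R$ by the previous case. Using Step 2,
$$t_i(\rho+g_j)\ge g(t_j\rho+s_j)\ge g\big(t_j(\rho+g_j)\big).$$
Here $\rho+g_j=G-g_i>0$. Multiply by $\theta=\rho/(\rho+g_j)$ and use $\theta g(y)\ge g(\theta y)$ to obtain $t_i\rho\ge g(t_j\rho)$. Hence $(t_i\rho,t_j\rho)\in R$.

This proves the characterization (5).

Finally, the set of attainable vectors $s$ is invariant under relabelling the records. Every vector feasible in (6) is therefore attainable. Conversely, sorting an attainable vector in decreasing order makes it feasible in (6), and by the rearrangement inequality does not decrease $\sum_ip_is_i$. This proves (6). ∎
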